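# Factor Strengths from the Loading Space in Nested Vector and Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strength of a factor with loading vector $a\in\mathbb R^d$ is the exponent $\alpha$ in $\|a\|^2\asymp d^\alpha$. Estimators based on the size of the loadings confound $\alpha$ with an unknown constant. They converge at the rate $1/\log d$, and they cannot divide strength between the two modes of a matrix time series. We remove both obstacles for non-local factors in nested panels, in which each series keeps its loadings as the panel grows and the normalized loadings have a limiting distribution. The order in which the series entered is not observed. We prove that the limiting distribution for a weak factor must be a Pareto scale mixture with index $2/(1-\alpha)$. If the normalized loadings of entering series are bounded, the loading space therefore determines the strengths. Under an overlap condition and rate conditions on the noise, we estimate all strengths consistently, and separately for each mode of a matrix model. For a random design that generates every possible limiting distribution, the estimator attains the rate $d^{-1/2}$ when the signal is large enough, and it is asymptotically normal when the strengths are also distinct. For one factor under this design, we find the minimax rates under correlated noise with $T\gtrsim d$, and under independent noise with $T$ any power of $d$ other than one critical power.

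*Key words and phrases:* non-local weak factors; nested panels; matrix-valued time series; Pareto tails; minimax rates.

## 1 Introduction

Factor models describe a large number of time series through a few common sources of variation. In the model

$$x_t=Af_t+\epsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$

with $x_t\in\mathbb R^d$ and $A=(a_1,\dots,a_r)$, the $j$-th factor has strength $\alpha_j$ if $\|a_j\|^2\asymp d^{\alpha_j}$. It is pervasive if $\alpha_j=1$ and weak otherwise. A weak factor may be local, acting on a vanishing share of the series (Freyaldenhoven, 2022), or non-local, acting faintly on many of them. Strengths govern how accurately loadings and factors can be estimated (Lam and Yao, 2012; Bai and Ng, 2023).

Existing estimators measure a size and divide its logarithm by $\log d$. Bailey et al. (2016) use the variance of a cross-sectional average. Bailey et al. (2021) and Uematsu and Yamagata (2023) count nonzero loadings. Chen and Lam (2024), whose paper is our starting point, estimate $\|a_j\|^2$ itself. This allows them to treat non-local factors and matrix-valued series.

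Chen and Lam point out two obstacles. First, if $\|a_j\|^2=Cd^{\alpha_j}$, a size reveals only $\alpha_j+\log C/\log d$. The error is then of order $1/\log d$ and depends on the units of measurement. Their leading estimates for New York taxi traffic are about $1.4$, although strengths are at most one. Second, in the matrix model $X_t=A_1F_tA_2^\top+E_t$, any scalar can be moved from $A_1$ to $A_2$, so they divide strength between the modes by a convention. Sharper inference on the size of the signal, as in Bykhovskaya et al. (2025), cannot remove either obstacle, since both persist without noise. Barigozzi and Hallin (2024) raise a further difficulty: the order of a cross-section is arbitrary, and weak factors are incompatible with cross-sectional exchangeability. It is thus unclear whether one unordered panel can tell us anything more about the exponent.

In this paper, we show that it can when the factors are non-local and the panel is nested. Nesting means, as in Chamberlain and Rothschild (1983), that the loadings of a series do not change when other series are added. The information is in the shape of the loadings. For example, if the $i$-th series to enter has loading $ci^{(\alpha-1)/2}$, the histogram of the loadings has a Pareto tail with index $2/(1-\alpha)$, whatever $c$ is. Our results are as follows.

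1. The example is general. In every nested panel whose normalized loadings have a nondegenerate limiting distribution, that distribution is a Pareto scale mixture with exponents given by the strengths. Every such mixture occurs (Theorem 1).
2. Suppose that entering series have bounded normalized loadings, and that any pervasive factors overlap with the weak ones. Then all strengths can be estimated from the principal component space when $d^{\alpha_r}\gg1+d/T$. For a Poisson design, the error is $O_P\{d^{-1/2}+d^{-\alpha_r}(1+d/T)\}$. We obtain confidence intervals when the first term dominates and the strengths are distinct (Theorem 2).
3. Under analogous conditions, the same method recovers the strengths of each mode of a matrix model, with no convention linking the modes (Theorem 3).
4. For one factor under the Poisson design, we give matching upper and lower bounds (Theorem 4).

These results concern a smaller class of loadings than that of Chen and Lam, so they do not contradict the logarithmic barrier. Section 4 shows that the barrier remains for local factors, even in nested panels.

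Several ingredients have precedents. Gabaix (2011) and Pesaran and Yang (2020) relate power laws for observed firm sizes or network degrees to growth exponents. Here the power law is derived, and the variables that follow it are latent. Theorem 1 is in the spirit of Lamperti (1962), and its limits are analogues, with a negative matrix exponent, of the generalized unimodal laws of Olshen and Savage (1970). Our estimator is a minimum Stein discrepancy estimator (Barp et al., 2019), playing the role of the tail estimator of Hill (1975). Lemma 1 adapts ideas on spectral decompositions and symmetries from operator regular variation (Holmes et al., 1982; Meerschaert and Scheffler, 2001). The main lower bound combines a tail perturbation (Hall and Welsh, 1984) with moment matching (Cai and Low, 2011).

Section 2 treats vector factor models and Section 3 treats matrix factor models. Section 4 studies optimal rates. Proofs are collected in Section 5.

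## 2 Identification and Estimation in Vector Factor Models

We consider (1.1) as $d\to\infty$, with $T=T(d)$ and with $r$ fixed and known. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $u\asymp_Pv$ means that $u/v$ and $v/u$ are both $O_P(1)$.

- **(V1)** (Nested loadings) *There are $b_1,b_2,\ldots\in\mathbb R^r$, not depending on $d$, such that the rows of $A$ are $b_1,\dots,b_d$ in an unknown order. Moreover $\sum_{i\le d}b_{ij}^2\asymp d^{\alpha_j}$, where $0<\alpha_r\le\dots\le\alpha_1\le1$.*
- **(V2)** (Non-local factors) *For some positive diagonal matrices $D_d$, the empirical distribution $\mu_d$ of $y_i=D_d^{-1}b_i$, $i\le d$, converges weakly to a law $\mu$. Also $\Sigma_d=\int yy^\top d\mu_d$ converges to $\Sigma=\int yy^\top d\mu$, which is finite and positive definite.*

For random loadings, these conditions are to hold almost surely with a nonrandom $\mu$. Assumption (V2) says that the histogram of the loadings settles down, and that no vanishing share of the series carries a fixed share of a factor. The columns of $A$ need not be orthogonal. Since $A^\top A=dD_d\Sigma_dD_d$, its $j$-th eigenvalue is of order $d^{\alpha_j}$. Put

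$$h_j=(1-\alpha_j)/2,\qquad H=\operatorname{diag}(h_1,\dots,h_r).$$

Throughout, $Y\sim\mu$ and $U$ is uniform on $(0,1)$.

**Theorem 1.** *(i) Under (V1) and (V2), the measures $(\log d)^{-1}\sum_{i\le d}i^{-1}\delta_{D_i^{-1}b_i}$ converge weakly to a probability law $\nu$. If $\xi\sim\nu$ is independent of $U$, then*

$$Y\overset{d}{=}U^{-H}\xi,\tag{2.1}$$

*and every Schwartz function $\varphi$ satisfies*

$$\mathbb E\{\varphi(Y)-\nabla\varphi(Y)^\top HY\}=\mathbb E\varphi(\xi).\tag{2.2}$$

*(ii) Under the same assumptions, if $\alpha_j<1$, then $x^{1/h_j}\mathbb P(|Y_j|>x)$ increases to $\mathbb E|\xi_j|^{1/h_j}\in(0,\infty]$ as $x\to\infty$.*

*(iii) Conversely, let $\mu$ have the form (2.1), with $0\le h_1\le\dots\le h_r<1/2$ and with $\Sigma$ finite and positive definite. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\xi^{(i)}$ be independent copies of $\xi$, independent of this process. Then*

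$$b_i=\Gamma_i^{-H}\xi^{(i)}\tag{2.3}$$

*satisfies (V1) and (V2) almost surely, with strengths $1-2h_j$, with $D_d=\Gamma_{d+1}^{-H}$, and with limit $\mu$.*

By part (ii), a non-local weak factor in a nested panel must have heavy-tailed loadings. In particular, if $Y_j$ has all moments, then factor $j$ is pervasive. We call $\nu$ the *entry law*, since $D_i^{-1}b_i$ is the loading of a new series relative to the panel that it joins.

We call (2.3) the *Poisson design*. It uses the representation of LePage et al. (1981). The ratios $\Gamma_i/\Gamma_{d+1}$ are uniform order statistics independent of $\Gamma_{d+1}$. Hence, after a random permutation, $y_1,\dots,y_d$ are i.i.d. with law $\mu$ and independent of $\Gamma_{d+1}$. The loadings of each finite panel are then exchangeable, although the infinite sequence is not. Caron and Fox (2017) use Poisson processes to resolve a related conflict for sparse graphs.

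Parts (i) and (iii) show exactly what $\mu$ reveals: a vector of strengths is compatible with $\mu$ if and only if (2.1) holds for some $\xi$. The choice $H=0$, $\xi=Y$ is always compatible. Some restriction on the entry law is therefore necessary, and we use the following one.

- **(V3)** (Bounded entry and overlap) *The law $\nu$ has bounded support and $\alpha_r<1$. If $u\neq0$ is supported on the pervasive coordinates and $v\ne0$ is supported on weak coordinates of a common strength, then $\mathbb P(u^\top\xi\ne0,\ v^\top\xi\ne0)>0$.*

The support is bounded whenever $|b_{ij}|\le Ci^{(\alpha_j-1)/2}$, that is, whenever no series enters with a loading far above the current root mean square. For a pervasive factor this is the usual assumption of bounded loadings. The overlap condition is empty if all factors are weak. It also holds for a single pervasive factor with $\xi_1\ne0$ almost surely. The excluded case $\alpha_r=1$ is exactly the case in which $\mu$ has bounded support.

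To estimate $H$, note that the right side of (2.2) vanishes when $\varphi$ is zero on the support of $\nu$. What remains is a linear equation in $H$. A change of basis of the loading space replaces $H$ by a similar matrix, which has the same eigenvalues.

Let $\hat Q$ contain the $r$ leading orthonormal eigenvectors of $\sum_tx_tx_t^\top$, and let $\hat y_1,\dots,\hat y_d$ be the rows of $\sqrt d\,\hat Q$. Let $\chi$ be a radial Schwartz function that is zero on the closed unit ball and positive elsewhere. Let $\mathcal H$ be the complex-valued $L^2$ space on $\mathbb R^r$ with weight $\pi(\omega)=(1+|\omega|^2)^{-2r-2}$, regarded as a real Hilbert space. For a radius $R$ and an $r\times r$ matrix $B$, define the $\mathcal H$-valued maps

$$\phi(y)(\omega)=\chi(y/R)e^{\mathrm i\omega^\top y},\qquad \psi_B(y)=\phi(y)-\nabla\phi(y)^\top By.$$

Our estimator solves a least squares problem with $r^2$ unknowns:

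$$\hat H\in\arg\min_{\|B\|_F\le2r}\Big\|\frac1d\sum_{i=1}^d\psi_B(\hat y_i)\Big\|_{\mathcal H},\qquad \hat\alpha_j=1-2\operatorname{Re}\lambda_j(\hat H).\tag{2.4}$$

Here the eigenvalues are ordered by increasing real part. The estimates do not change if we permute the series, multiply the data by a constant, or replace $\hat Q$ by another orthonormal basis of the same space.

For standard errors, put $\mathcal LB=d^{-1}\sum_i\nabla\phi(\hat y_i)^\top B\hat y_i$, let $\hat\Pi_j$ be the $j$-th eigenprojection of $\hat H$, and set

$$\hat\sigma_j^2=\frac4d\sum_{i=1}^d\Big[\operatorname{tr}\big\{\hat\Pi_j\,(\mathcal L^*\mathcal L)^{-1}\mathcal L^*\psi_{\hat H}(\hat y_i)\big\}\Big]^2.$$

We need one further assumption.

- **(V4)** (Factors and noise) *We have $\|(T^{-1}\sum_tf_tf_t^\top)^{-1}\|=O_P(1)$. The matrix $E=(\epsilon_1,\dots,\epsilon_T)$ satisfies $\|E\|^2=O_P(d+T)$. Given $A$ and the factors, the second moment matrix of $\operatorname{vec}E$ has operator norm at most a constant.*

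This allows serial and cross-sectional correlation in the noise, and it allows correlated factors. Define $W=\Sigma^{-1/2}$, $R_*=\max\{|Wx|:x\in\operatorname{supp}\nu\}$, and

$$\eta=\frac{1+d/T}{d^{\alpha_r}},\qquad \rho_d^2=\int\Big|\int e^{\mathrm i\omega^\top y}\,(\mu_d-\mu)(dy)\Big|^2\frac{d\omega}{(1+|\omega|^2)^{r}}.$$

Under (V2), $\rho_d\to0$ by dominated convergence. Under the Poisson design, $\mathbb E\rho_d^2\le C/d$.

**Theorem 2.** *Assume (V1)–(V4) and $\eta\to0$, and fix $R>R_*$.*

*(i) We have $\max_j|\hat\alpha_j-\alpha_j|=O_P(\rho_d+\eta)$. Under the Poisson design this is $O_P(d^{-1/2}+\eta)$.*

*(ii) Under the Poisson design, if the strengths are distinct and $\sqrt d\,\eta\to0$, then*

$$\sqrt d\,(\hat\alpha_j-\alpha_j)/\hat\sigma_j\Rightarrow N(0,1)\quad\text{for every }j\text{ with }\alpha_j<1.$$

*The same holds if $R$ is chosen from the data, as one plus the smallest positive integer radius at which the minimum in (2.4) is at most $1/\log d$.*

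The target in Theorem 2 is the exponent itself, and the constants in (V1) are unknown. Part (i) allows tied strengths. It also does without the condition $\alpha_r\ge\alpha_1/2$ of Chen and Lam (2024). If $T\gtrsim d$, the rate under the Poisson design is polynomial for all positive strengths, and the rate condition in part (ii) reduces to $\alpha_r>1/2$.

Designs that multiply every loading by a power of $d$, which are common in simulations, are not nested and are not covered. At any given $d$, such a factor is the same as a pervasive factor with a small variance.

## 3 Extension to Matrix Factor Models

We now consider

$$X_t=A_1F_tA_2^\top+E_t,\qquad t=1,\dots,T,\tag{3.1}$$

where $A_k$ is $d_k\times r_k$ and the ranks are fixed. Nesting gives a meaning to the strengths of each mode, because moving a power of $d_1$ from $A_1$ to $A_2$ would make the rows of $A_1$ depend on the size of the panel. We state the result for the first mode. The result for the second follows by transposition.

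- **(M1)** (Loadings) *The matrix $A_1$ satisfies (V1)–(V3) with dimension $d_1$ and strengths $\alpha_{1,j}$. The matrix $A_2$ satisfies $\|A_2\|^2\asymp d_2^{\alpha_{2,1}}$.*
- **(M2)** (Latent factors) *The matrix $T^{-1}\sum_t\operatorname{vec}F_t(\operatorname{vec}F_t)^\top$ and its inverse are $O_P(1)$.*
- **(M3)** (Noise series) *Given the loadings and factors, the second moment matrix of $\operatorname{vec}(E_1,\dots,E_T)$ has operator norm at most a constant. Moreover,*
$$\Big\|\sum_tE_t^\top E_t\Big\|=O_P(d_2+d_1T),\qquad \sup_{|v|=1}\|(E_1v,\dots,E_Tv)\|^2=O_P(d_1+d_2+T).$$

For conditionally centred Gaussian noise, the last two bounds follow from the first condition by a standard net argument. Nothing is assumed about the shape of $A_2$, so its factors may be local.

We use one projection step, in the manner of Yu et al. (2022). Let $\hat v$ be a leading unit eigenvector of $\sum_tX_t^\top X_t$. Define $\hat\alpha_{1,j}$ and $\hat\sigma_{1,j}$ by applying the method of Section 2 to the vector series $X_t\hat v$. Put

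$$\eta_1=\frac{1+(d_1+d_2)/T}{d_1^{\alpha_{1,r_1}}d_2^{\alpha_{2,1}}},\qquad \zeta_1=\frac{d_1+d_2/T}{d_1^{\alpha_{1,1}}d_2^{\alpha_{2,1}}},\qquad \delta_1=\eta_1+\{\eta_1(\zeta_1+1/d_1)\}^{1/2}.$$

**Theorem 3.** *Assume (M1)–(M3), $\eta_1\to0$ and $\zeta_1\to0$. Let $R_*$ and $\rho_{d_1}$ refer to $A_1$, and fix $R>R_*$. Then*

$$\max_j|\hat\alpha_{1,j}-\alpha_{1,j}|=O_P(\rho_{d_1}+\delta_1).$$

*Suppose also that $A_1$ follows the Poisson design with distinct strengths and that $\sqrt{d_1}\,\delta_1\to0$. Then $\sqrt{d_1}(\hat\alpha_{1,j}-\alpha_{1,j})/\hat\sigma_{1,j}\Rightarrow N(0,1)$ whenever $\alpha_{1,j}<1$, and this remains true with the data-driven radius.*

If $d_1\asymp d_2\asymp T$, all the rate conditions hold when $\alpha_{1,r_1}+\alpha_{2,1}>1$. This inequality is already required by Assumption (M5) of Chen and Lam (2024). Their identifiability condition, $\|A_1\|_F^2/(r_1d_1)=\|A_2\|_F^2/(r_2d_2)$, is not needed.

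For example, take $d_1=d_2=T$ and one factor in each mode, with strengths $0.9$ and $0.5$. That condition assigns strength $0.7$ to both modes. Under Poisson designs with bounded entry, Theorem 3 recovers $0.9$ and $0.5$ at the rate $d_1^{-1/2}$.

## 4 Optimal Rates of Convergence

We first explain why local factors must be excluded. Take a scalar sequence $(b_m)$ of strength $\alpha$. For $\beta\in(0,1)$ and $c\in[1/2,1]$, put $b_m$ in position $\lceil(m/c)^{1/\beta}\rceil$ and put zeros elsewhere. This gives a nested local factor of strength $\alpha\beta$, whose first $d$ entries contain $\lfloor cd^\beta\rfloor$ of the $b_m$. The pairs $(c,\beta)=(1,\beta_0)$ and $(1/2,\ \beta_0+\log2/\log d)$ give the same unordered panel. Hence no estimator has error $o_P(1/\log d)$ uniformly over these local factors.

For non-local factors, we determine the optimal rates when $r=1$. Fix $\alpha_0\in(0,1)$, $\gamma>0$ and $K\ge3$, and let $T\asymp d^\gamma$. The loadings follow the Poisson design and appear in uniformly random order. The $f_t$ are i.i.d. $N(0,1)$ and independent of the loadings. The parameters $(\alpha,\nu)$ range over

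$$|\alpha-\alpha_0|\le1/\log d,\qquad |\xi|\le K,\qquad \mathbb E|\xi|\ge1/K.$$

We call $\varepsilon_d$ the *minimax rate* if two statements hold. Some estimator, which may use $K$ but not $\alpha_0$, has error $O_P(\varepsilon_d)$ uniformly over the class. And for some $c>0$ and all large $d$, every estimator has error at least $c\varepsilon_d$ with probability at least $1/4$ at some member of the class.

**Theorem 4.** *(i) Let $\gamma\ge1$. Given the loadings and factors, let the $\epsilon_t$ be i.i.d. centred Gaussian vectors with an unknown covariance matrix of norm at most $2$, which may depend on the loadings. Then the minimax rate is $d^{-\min(\alpha_0,1/2)}$, and (2.4) with $R=2K^2$ attains it.*

*(ii) Let $\gamma\ne1-\alpha_0$. Let the $\epsilon_{it}$ be i.i.d. and independent of the loadings and factors, with an unknown law such that $\mathbb Ee^{s\epsilon_{it}}\le e^{K^2s^2/2}$ for all real $s$. Then the minimax rate is $n_*^{-1/2}$, where*

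$$n_*=\min\big\{d,\ (T/\log d)^{1/(1-\alpha_0)}\big\}.$$

The effective sample size $n_*$ is the order of the number of loadings that are individually distinguishable from noise. When $\gamma<1$, the rate in part (ii) is faster than $T^{-1/2}$. It is polynomial even in panels too short for Theorem 2 to apply.

The estimator for part (ii) compares two counts of significant loadings. Put $n=\lfloor T/4\rfloor$, and split the series by position into groups $I_1,I_2,I_3$ of size $\lfloor d/3\rfloor$. Let $i_*$ maximize $\sum_{t=3n+1}^{4n}x_{it}^2$ over $I_1$. Set $g_t=\operatorname{sign}(x_{i_*t})$, $w_t=2g_t+g_{n+t}$, and

$$z_{1i}=\frac1{\sqrt n}\sum_{t\le n}w_tx_{it},\qquad z_{2i}=\frac1{\sqrt n}\sum_{t\le n}w_tx_{i,n+t},\qquad z_{3i}=\frac1{\sqrt n}\sum_{t\le n}g_{2n+t}x_{i,2n+t}.$$

The first two statistics have the same noise distribution, while their signals differ by a factor close to two. The third is used to estimate that factor. Let

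$$\tau=12K\sqrt{\log d}+\frac{4K^2}{|I_2|}\sum_{i\in I_2}|z_{1i}|,\qquad N_l=\#\{i\in I_3:|z_{li}|>\tau\},$$

and $s_i=\operatorname{sign}(z_{3i})1\{|z_{3i}|>\tau\}$. The estimator, set to one when undefined, is

$$\tilde\alpha=1-2\,\frac{\log\big(\sum_{i\in I_3}s_iz_{1i}\big/\sum_{i\in I_3}s_iz_{2i}\big)}{\log(N_1/N_2)}.\tag{4.1}$$

We do not claim optimality for several factors or for the matrix model, and we have not studied finite-sample performance.

## 5 Appendix

We write $\mu\varphi=\int\varphi\,d\mu$. The positive constants $c$ and $C$ may change from line to line.

***Proof of Theorem 1.*** (i) Put $S_j(n)=\sum_{i\le n}b_{ij}^2$. By (V2), $(D_n)_{jj}^2\sim S_j(n)/(n\Sigma_{jj})$. We may assume equality for all large $n$, since this changes neither limit in question. Also by (V2), $|y|^2$ is uniformly integrable under the $\mu_n$, so $\max_{i\le n}b_{ij}^2/S_j(n)\to0$.

The diagonal matrix $\Delta_n=\log D_{n-1}-\log D_n$ has entries

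$$\tfrac12\log\frac n{n-1}-\tfrac12\log\frac{S_j(n)}{S_j(n-1)}.$$

Both logarithms are nonnegative, tend to zero, and telescope. Hence (V1) gives

$$\Delta_n\to0,\qquad \sum_{n\le d}\|\Delta_n\|=O(\log d),\qquad \frac1{\log d}\sum_{n\le d}\Delta_n\to H.\tag{5.1}$$

For $\varphi\in C_c^\infty$, nesting gives the recursion

$$n\,\mu_n\varphi=\varphi(D_n^{-1}b_n)+(n-1)\int\varphi(e^{\Delta_n}y)\,\mu_{n-1}(dy).$$

Expanding in $\Delta_n$ and using $\mu_{n-1}\Rightarrow\mu$, we obtain

$$\frac{\varphi(D_n^{-1}b_n)}n=\mu_n\varphi-\mu_{n-1}\varphi+\frac{\mu_{n-1}\varphi}n-\mathbb E\{\nabla\varphi(Y)^\top\Delta_nY\}+o(\|\Delta_n\|).$$

Sum over $n\le d$ and divide by $\log d$. By (5.1), the positive measures in the statement converge vaguely to a measure $\nu$ with

$$\nu\varphi=\mathbb E\{\varphi(Y)-\nabla\varphi(Y)^\top HY\},\qquad\varphi\in C_c^\infty.\tag{5.2}$$

Take $\varphi$ equal to one near the origin, apply (5.2) to $\varphi(\cdot/m)$, and let $m\to\infty$. This shows that $\nu$ has mass one. The total masses also tend to one, so the convergence is weak.

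Next, put $\varphi_u=\varphi(u^{-H}\cdot)$. Then (5.2) says that $\frac{d}{du}(u\,\mu\varphi_u)=\nu\varphi_u$. Integration over $(0,1)$ gives (2.1). For any Schwartz function $\varphi$, the left side of (2.2) then equals

$$\mathbb E\int_0^1\frac d{du}\{u\varphi(u^{-H}\xi)\}\,du=\mathbb E\varphi(\xi).$$

(ii) By (2.1), $x^{1/h_j}\mathbb P(|Y_j|>x)=\mathbb E\min(x,|\xi_j|)^{1/h_j}$. The limit is positive because $\Sigma_{jj}>0$.

(iii) Almost surely $\Gamma_i/i\to1$. By the strong law on rectangles, the empirical distribution of $(\Gamma_i/\Gamma_{d+1},\xi^{(i)})$, $i\le d$, converges to the law of $(U,\xi)$. Thus $\mu_d\Rightarrow\mu$. We have $\mathbb E\xi_j^2=(1-2h_j)\Sigma_{jj}\in(0,\infty)$, so the strong law and summation by parts give $S_j(d)\sim\Sigma_{jj}d^{1-2h_j}$. This proves (V1) and $\int|y|^2d\mu_d\to\int|y|^2d\mu$. Uniform integrability then gives $\Sigma_d\to\Sigma$. $\square$

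The proof of Theorem 2 uses two lemmas. The estimating equation need not determine $H$ uniquely. The first lemma shows that it determines the real parts of the eigenvalues in a stable way.

**Lemma 1.** *Assume (V1)–(V3) and fix $R'>0$. Let $\mathcal N$ be the linear space of matrices $N$ such that $\mathbb E\{\nabla\varphi(Y)^\top NY\}=0$ for all $\varphi\in C_c^\infty(\{|y|>R'\})$.*

*(a) For each $M$ there are $c,C>0$ with the following property. If $N\in\mathcal N$, $\|N\|\le M$ and $\|G-H-N\|\le c$, then $\max_j|\operatorname{Re}\lambda_j(G)-h_j|\le C\|G-H-N\|$.*

*(b) If the strengths are distinct, then $\mathcal N=\{0\}$.*

*Proof.* Let $\mathcal V_h$ be the span of the coordinates with $h_j\le h$, and let $v_{[h]}$ be the part of $v$ on the coordinates with $h_j=h$. Let $h>0$ be one of the $h_j$. For $v\in\mathcal V_h$, $u\in\mathcal V_0$ and $k\in\{0,2\}$, we claim that

$$\lim_{x\to\infty}x^{1/h}\,\mathbb E\big[(u^\top Y)^k1\{|v^\top Y|>x\}\big]=\mathbb E\big[(u^\top\xi)^k|v_{[h]}^\top\xi|^{1/h}\big].\tag{5.3}$$

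To see this, note that $u^\top Y=u^\top\xi$ in (2.1), and substitute $U=x^{-1/h}w$. The indicator converges almost everywhere to $1\{w<|v_{[h]}^\top\xi|^{1/h}\}$. It vanishes for $w$ above a constant, since $|v^\top Y|\le CU^{-h}$. Dominated convergence proves (5.3).

Since $\mathbb E(v_{[h]}^\top\xi)^2=(1-2h)v_{[h]}^\top\Sigma v_{[h]}$, the quantity $p_h(v)=(\mathbb E|v_{[h]}^\top\xi|^{1/h})^h$ is a norm of $v_{[h]}$. By (5.3), $\mathcal V_h$ therefore consists exactly of the $v$ with $\mathbb P(|v^\top Y|>x)=O(x^{-1/h})$. Likewise $\mathcal V_0$ consists of the $v$ for which $v^\top Y$ is bounded.

(a) Let $N\in\mathcal N$ and $s\in\mathbb R$. If $\varphi\in C_c^\infty$ is supported outside the ball of radius $R'e^{|s|\|N\|}$, then $\mathbb E\varphi(e^{tN}Y)$ has derivative zero for $|t|\le|s|$. Hence the laws of $e^{sN}Y$ and $Y$ agree outside that ball. The events in (5.3) lie outside it for large $x$. It follows that $e^{sN^\top}$ preserves $\mathcal V_0$, every $\mathcal V_h$, and the value of $p_h$ on $\mathcal V_h$. On $\mathcal V_0$ it also preserves

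$$p_0(u)=\sup_{p_{h_r}(v)\le1}\Big(\mathbb E\big[(u^\top\xi)^2|v_{[h_r]}^\top\xi|^{1/h_r}\big]\Big)^{1/2},$$

which is a norm by the overlap condition.

Thus $N$ is block triangular, with one diagonal block for each distinct $h_j$, and each transposed diagonal block generates isometries of a fixed norm. Such isometries preserve the John ellipsoid of that norm. So, in a block diagonal basis that does not depend on $N$, every diagonal block of $H+N$ is $h_jI$ plus a skew-symmetric matrix.

For complex $z$, put $t=\min_j|\operatorname{Re}z-h_j|$. The resolvent of the block for $h_j$ has norm at most $C/|\operatorname{Re}z-h_j|$. In the expansion of a block triangular inverse, each such resolvent occurs at most once in each product. Moreover, $\operatorname{Re}z$ can be close to only one of the distinct $h_j$. Hence

$$\|(z-H-N)^{-1}\|\le C(1+1/t).$$

Put $e=\|G-H-N\|$. For small $e$ and all $s\in[0,1]$, every eigenvalue of $H+N+s(G-H-N)$ therefore has $t\le2Ce$. These vertical strips are disjoint, so by continuity the number of eigenvalues in each does not depend on $s$. This proves (a).

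(b) The diagonal blocks of $N$ are now scalar, and hence zero. So $N$ is nilpotent. If $N\ne0$, choose $v$ such that $w=N^\top v\ne0$ and $N^\top w=0$. Let $\Phi$ be smooth and bounded with bounded derivative, zero on $|x|\le2R'|v|$, and with $\Phi'>0$ elsewhere. A cutoff argument using $\mathbb E|Y|^2<\infty$ shows that $\varphi(y)=\Phi(v^\top y)\,w^\top y$ may be used in the definition of $\mathcal N$. This gives $\mathbb E\{\Phi'(v^\top Y)(w^\top Y)^2\}=0$, so

$$w^\top Y=0\quad\text{almost surely on }\{|v^\top Y|>2R'|v|\}.\tag{5.4}$$

The same holds with $v+mw$ in place of $v$, for every integer $m$. Letting $m\to\infty$ gives $|w^\top Y|\le2R'|w|$ almost surely, so $w\in\mathcal V_0$. Since $N^\top$ vanishes on $\mathcal V_0$, we have $v\notin\mathcal V_0$. Take the smallest $h$ with $v\in\mathcal V_h$. Then (5.3) and (5.4) give $\mathbb E[(w^\top\xi)^2|v_{[h]}^\top\xi|^{1/h}]=0$, which contradicts the overlap condition. $\square$

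The second lemma controls the effect of estimating the loading space. Let $\mathcal G$ be the finite set consisting of $\phi$ and the maps $y\mapsto y_k\partial_l\phi(y)$. These maps and their first two derivatives are bounded in $\mathcal H$.

**Lemma 2.** *Let $X=M+E$ be $d\times T$, where $M$ has rank $r$ and smallest nonzero singular value $s\ge2\|E\|$. Let $Q$ be an orthonormal basis of the column space of $M$, and let $q_i$ be the rows of $\sqrt d\,Q$. Let $V$ have a bounded number of orthonormal columns whose span contains the row space of $M$. Put $P=I-QQ^\top$ and*

$$Z=\max_{g\in\mathcal G,\,k,\,l}\Big\|d^{-1/2}\sum_i\partial_kg(q_i)\,(PEV)_{il}\Big\|_{\mathcal H}.$$

*Then the leading $r$-dimensional left singular space of $X$ has an orthonormal basis with rows $\hat y_i/\sqrt d$ such that*

$$\frac1d\sum_i|\hat y_i-q_i|^2\le\frac{C\|E\|^2}{s^2},\qquad \max_{g\in\mathcal G}\Big\|\frac1d\sum_i\{g(\hat y_i)-g(q_i)\}\Big\|_{\mathcal H}\le C\Big(\frac Zs+\frac{\|E\|^2}{s^2}\Big).$$

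*Proof.* Put $e=\|E\|/s$, and let $\hat Q\hat\Lambda\hat V^\top$ be the rank $r$ truncated singular value decomposition of $X$. By Weyl's inequality, $\|\hat\Lambda^{-1}\|\le2/s$. We have

$$P\hat Q=PE\hat V\hat\Lambda^{-1},\qquad (I-VV^\top)\hat V=(I-VV^\top)E^\top\hat Q\hat\Lambda^{-1}.$$

Hence $\|P\hat Q\|\le2e$ and $\|P\hat Q-PEVJ\|\le4e^2$, where $J=V^\top\hat V\hat\Lambda^{-1}$ has norm at most $2/s$. The singular values of $Q^\top\hat Q$ lie in $[1-4e^2,1]$, so $\|Q^\top\hat QO-I\|\le4e^2$ for some orthogonal $O$. Therefore

$$\|\hat QO-Q-PEVJO\|_F\le Ce^2,\qquad\|\hat QO-Q\|_F\le Ce.$$

Use the basis $\hat QO$ and expand $g(\hat y_i)$ around $q_i$. The term $PEVJO$ contributes at most $CZ/s$. The rest of the linear term and the quadratic remainder contribute at most $Ce^2$. $\square$

***Proof of Theorem 2.*** *Step 1: the estimated rows.* Apply Lemma 2 with $M=A(f_1,\dots,f_T)$, choosing $Q$ and $V$ as functions of $A$ and the factors. Then $s^{-2}=O_P(T^{-1}d^{-\alpha_r})$ and $\|E\|^2/s^2=O_P(\eta)$. Each coordinate, in an orthonormal basis of $\mathcal H$, of a sum defining $Z$ is a linear form in $E$. Adding their conditional second moments and using (V4) gives $\mathbb EZ^2\le C$. Also $(Td^{\alpha_r})^{-1/2}\le(\eta/d)^{1/2}\le\eta$, because $\eta\ge1/d$.

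Put $W_d=\Sigma_d^{-1/2}$, so that $W_d\to W$. The vectors $W_dy_i/\sqrt d$ are the rows of an orthonormal basis of the loading space. By the invariance of (2.4), we may relabel the series and rotate the bases so that, with $\delta=\eta$,

$$\max_{g\in\mathcal G}\Big\|\frac1d\sum_i\{g(\hat y_i)-g(W_dy_i)\}\Big\|_{\mathcal H}=O_P(\delta),\qquad\frac1d\sum_i|\hat y_i-Wy_i|^2=o_P(1).\tag{5.5}$$

The rest of the proof uses the factors and the noise only through (5.5).

*Step 2: the criterion.* For $W'$ in a small ball around $W$ and $G$ in a bounded set, define

$$\Psi(W',G;y)=\phi(W'y)-\nabla\phi(W'y)^\top W'Gy,\qquad\mathcal A_{W'}G=\mathbb E\{\nabla\phi(W'Y)^\top W'GY\}.$$

By (2.2),

$$\mathbb E\Psi(W',G;Y)=\mathbb E\phi(W'\xi)-\mathcal A_{W'}(G-H).\tag{5.6}$$

Since $R>R_*$, the first term on the right is zero when the ball is small enough.

For each $\omega$, the function $y\mapsto\Psi(W',G;y)(\omega)$ and its derivatives in $W'$ have $L^2$ Sobolev norms of order $r$ at most $C(1+|\omega|)^{r+2}$. This bound is square integrable against $\pi$. Fourier inversion and the Cauchy–Schwarz inequality give

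$$\|(\mu_d-\mu)\Psi(W',G;\cdot)\|_{\mathcal H}\le C\rho_d,\qquad\|(\mu_d-\mu)\{\Psi(W',G;\cdot)-\Psi(W,G;\cdot)\}\|_{\mathcal H}\le C\rho_d\|W'-W\|.\tag{5.7}$$

Let $m_d(G)=d^{-1}\sum_i\psi_{W_dGW_d^{-1}}(\hat y_i)$. By (5.5)–(5.7), uniformly over bounded $G$,

$$m_d(G)=-\mathcal A_{W_d}(G-H)+O_P(\rho_d+\delta).\tag{5.8}$$

We check that the true matrix satisfies the constraint in (2.4). By (2.1), $\Sigma-H\Sigma-\Sigma H=\mathbb E\xi\xi^\top$. So for $B=WHW^{-1}$, the matrix $S=I-B-B^\top$ is positive semidefinite with trace $\sum_j\alpha_j\le r$. Then

$$2\|B\|_F^2\le2\|B\|_F^2+2\operatorname{tr}H^2=\|I-S\|_F^2\le r+r^2,$$

which gives $\|B\|_F\le r$. Thus $W_dHW_d^{-1}$ is eventually feasible. Put $\hat G=W_d^{-1}\hat HW_d$. Since $\|m_d(\hat G)\|_{\mathcal H}\le\|m_d(H)\|_{\mathcal H}$, (5.8) yields

$$\|\mathcal A_{W_d}(\hat G-H)\|_{\mathcal H}=O_P(\rho_d+\delta).\tag{5.9}$$

*Step 3: the rate.* Choose $R'$ so that $|y|>R'$ implies $|W'y|>2R$ for all $W'$ in the ball. Let $\varphi\in C_c^\infty(\{|y|>R'\})$ be real. The function $x\mapsto\varphi(W'^{-1}x)/\chi(x/R)$ is smooth and compactly supported, and each of its Sobolev norms is bounded uniformly in $W'$. Fourier inversion therefore gives $\varphi(y)=\langle k_{W'},\phi(W'y)\rangle_{\mathcal H}$ with $\|k_{W'}\|_{\mathcal H}\le C_\varphi$. Hence

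$$|\mathbb E\{\nabla\varphi(Y)^\top GY\}|\le C_\varphi\|\mathcal A_{W'}G\|_{\mathcal H}.$$

The space of matrices is finite dimensional, so finitely many functions $\varphi$ suffice to define $\mathcal N$. It follows that $\operatorname{dist}(G,\mathcal N)\le C\|\mathcal A_{W'}G\|_{\mathcal H}$. Since $\hat G$ is bounded, (5.9) and Lemma 1(a) prove part (i).

*Step 4: the limit law.* Under the conditions of part (ii), Lemma 1(b) shows that $\mathcal A=\mathcal A_W$ is injective and that $\hat G\to H$ in probability. The constraint is therefore inactive with probability tending to one. The map $m_d$ is affine, and its linear part converges to $-\mathcal A$. By (5.5)–(5.7),

$$m_d(H)=\mu_d\Psi(W,H;\cdot)+o_P(d^{-1/2}).$$

The normal equations now give

$$\hat G-H=\frac1d\sum_i(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\Psi(W,H;y_i)+o_P(d^{-1/2}).$$

After a random permutation, the summands are i.i.d., bounded and centred. Since $H$ is diagonal with distinct entries, $\lambda_j(\hat G)=\hat G_{jj}+O_P(1/d)$. So $\sqrt d(\hat\alpha_j-\alpha_j)\Rightarrow N(0,\sigma_j^2)$, where $\sigma_j^2=4\mathbb E\iota(Y)^2$ and $\iota$ is the $(j,j)$ entry of the summand.

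The maps in $\mathcal G$ are bounded and Lipschitz, and $\hat\Pi_j\to We_je_j^\top W^{-1}$ in probability, where $e_j$ is the $j$-th coordinate vector. The second part of (5.5) and the law of large numbers therefore give $\hat\sigma_j^2\to\sigma_j^2$ in probability.

To show that $\sigma_j>0$, put $\varphi(y)=\langle\mathcal A(\mathcal A^*\mathcal A)^{-1}e_je_j^\top,\phi(Wy)\rangle_{\mathcal H}$. Then $\iota(y)=\varphi(y)-\nabla\varphi(y)^\top Hy$ and $\mathbb E\varphi(Y)=\mathbb E\{\nabla\varphi(Y)^\top HY\}=h_j$. Suppose that $\iota(Y)=0$ almost surely. For almost every $\xi$, the function $u\varphi(u^{-H}\xi)$ is then constant in $u$, and it equals $\varphi(\xi)=0$. This forces $h_j=0$.

*Step 5: the data-driven radius.* Consider an integer $R<R_*$. The minimum in (2.4) converges in probability to the minimum of $\|\mathbb E\Psi(W,G;Y)\|_{\mathcal H}$ over a compact set of $G$. Suppose that this vanishes at some $G$. The representation of test functions in Step 3, together with (2.2), gives $G-H\in\mathcal N=\{0\}$ for a large enough $R'$. Then (5.6) gives $\mathbb E\phi(W\xi)=0$. This is impossible, because that function of $\omega$ is continuous and positive at $\omega=0$. The limit is therefore positive.

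At $R=\lceil R_*\rceil$, (5.5)–(5.7) bound the minimum by $O_P(d^{-1/2}+\|W_d-W\|)$. This is $O_P(d^{-c})$, since $Y$ has a finite moment of order greater than two. The selected radius thus equals $\lceil R_*\rceil+1$ with probability tending to one. $\square$

***Proof of Theorem 3.*** Write $(X_1^\top,\dots,X_T^\top)=\mathcal M+\mathcal E$ as signal plus noise. By (M2), uniformly in $u$ and $v$,

$$\sum_t(u^\top A_1F_tA_2^\top v)^2\asymp_PT\,|A_1^\top u|^2|A_2^\top v|^2.\tag{5.10}$$

Summing over coordinate vectors $u$ gives $|v^\top\mathcal M|^2\asymp_PTd_1^{\alpha_{1,1}}|A_2^\top v|^2$. Hence $\|\mathcal E\|^2/\|\mathcal M\|^2=O_P(\zeta_1)$. Since $|\hat v^\top\mathcal M|\ge\|\mathcal M\|-2\|\mathcal E\|$, we obtain $|A_2^\top\hat v|^2\asymp_Pd_2^{\alpha_{2,1}}$. The singular vector equation also shows that the component $w$ of $\hat v$ orthogonal to the columns of $A_2$ satisfies

$$|w|\le\|\mathcal E\|/\|\mathcal M+\mathcal E\|=O_P(\zeta_1^{1/2}).$$

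Apply Lemma 2 to $(X_1\hat v,\dots,X_T\hat v)$. Let $Q$ span the columns of $A_1$ and let $V$ span the $r_1r_2$ factor series. Neither depends on $\hat v$. By (5.10) and (M3),

$$s^2\asymp_PTd_1^{\alpha_{1,r_1}}d_2^{\alpha_{2,1}}=(T+d_1+d_2)/\eta_1,\qquad\|(E_1\hat v,\dots,E_T\hat v)\|^2/s^2=O_P(\eta_1).$$

Each sum defining $Z$ has the form $\mathcal Z\hat v$, where $\mathcal Z:\mathbb R^{d_2}\to\mathcal H$ is linear. Given the loadings and factors, (M3) yields $\mathbb E\|\mathcal Zv\|_{\mathcal H}^2\le C|v|^2$ for each fixed $v$. So $\mathcal Z$ has norm $O_P(1)$ on the column space of $A_2$, and its Hilbert–Schmidt norm is $O_P(d_2^{1/2})$. Therefore $Z=O_P\{1+(d_2\zeta_1)^{1/2}\}$, and (5.5) holds with $\delta=\delta_1$. Steps 2–5 of the preceding proof now apply. $\square$

***Proof of Theorem 4.*** Write $h=(1-\alpha)/2$ and $\kappa=1/h>2$. Series $i$ has loading $DY_i$, where $D=\Gamma_{d+1}^{-h}\asymp_Pd^{-h}$ and the $Y_i$ are i.i.d. and independent of $D$. By (2.1),

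$$\mathbb P(\pm Y>x)=c_\pm x^{-\kappa}\quad\text{for }x\ge K,\qquad c_++c_-=\mathbb E|\xi|^\kappa\in[K^{-\kappa},K^\kappa].\tag{5.11}$$

All orders in the two upper bounds are uniform over the class.

*Upper bound in (i).* We check that Steps 1 and 2 of the proof of Theorem 2 hold uniformly. We have $K^{-2}\le\Sigma\le K^2/\alpha$, so $R_*\le K^2$. Since $|Y|\le KU^{-h}$, the variables $Y^2$ are uniformly integrable, and $W_d-W=o_P(1)$ uniformly. Assumption (V4) and the bound $\mathbb E\rho_d^2\le C/d$ also hold uniformly.

By (5.6), $\mathcal A_{W'}1=\kappa\,\mathbb E\phi(W'Y)$. This function of $\omega$ is uniformly Lipschitz, and by (5.11) its value at zero is bounded below. So $\|\mathcal A_{W'}1\|_{\mathcal H}\ge c$, and (5.9) gives the rate $d^{-1/2}+d^{-\alpha_0}$.

*Upper bound in (ii).* By (5.11), $\max_{i\in I_1}|DY_i|\asymp_P1$. Since $\log d=o(n)$, Bernstein's inequality and a union bound give

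$$\frac1n\sum_{t=3n+1}^{4n}x_{it}^2=D^2Y_i^2+\operatorname{var}(\epsilon_{11})+o_P(1)$$

uniformly in $i\in I_1$. Hence the selected loading $b_*=DY_{i_*}$ satisfies $|b_*|\asymp_P1$.

Let $\mathfrak n$ be the standard normal density. Given the loadings and $i_*$, the pairs $(f_t,g_t)$, $t\le3n$, are i.i.d., and

$$m:=\mathbb E(f_tg_t)=2\operatorname{sign}(b_*)\,\mathbb E\,\mathfrak n(\epsilon_{11}/b_*).$$

Jensen's inequality gives $|m|\asymp_P1$. For $i\notin I_1$, write $z_{li}=\theta_lY_i+e_{li}$ as signal plus noise. Then

$$(\theta_1,\theta_2,\theta_3)=Dm\sqrt n\,\{(2,1,1)+o_P(1)\}.$$

Condition on $D$, the factors and the series in $I_1$. The vectors $(Y_i,e_{1i},e_{2i},e_{3i})$ are then i.i.d. with independent components. Each $e_{li}$ is centred and sub-Gaussian with parameter $3K$, and $e_{1i}$ and $e_{2i}$ have the same law.

The conditional mean of $|z_{1i}|$ lies between $|\theta_1|/K$ and $2K|\theta_1|+3K$, and its variance is at most $C(\theta_1^2+1)$. So, with probability tending to one,

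$$\tau\ge2K\max_l|\theta_l|,\qquad\tau\asymp|\theta_1|+\sqrt{\log d}.$$

Condition also on the series in $I_2$, and let $i\in I_3$. We have $\mathbb P(|e_{li}|>\tau/2)\le2d^{-2}$. The $\theta_l$ have a common sign with probability tending to one. We take it to be positive, exchanging $c_+$ and $c_-$ otherwise. By (5.11),

$$\mathbb P(|z_{li}|>\tau)=\theta_l^\kappa J_l+O(d^{-2}),\qquad J_l=\mathbb E\big[\{c_+(\tau-e_{li})^{-\kappa}+c_-(\tau+e_{li})^{-\kappa}\}1\{|e_{li}|\le\tau/2\}\big].$$

Here $J_1=J_2$, $J_l\asymp\tau^{-\kappa}$ and $d(\theta_l/\tau)^\kappa\asymp_Pn_*$. The counts are conditionally binomial, so

$$N_3\asymp_Pn_*,\qquad N_1/N_2=(\theta_1/\theta_2)^\kappa\{1+O_P(n_*^{-1/2})\}.$$

With probability tending to one, all the $|e_{3i}|$ are at most $\tau/2$, and then $\theta_3\sum_is_iY_i\ge\tau N_3/2$. For $l=1,2$, independence gives $\sum_is_ie_{li}=O_P(N_3^{1/2})$. Therefore

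$$\frac{\sum_is_iz_{1i}}{\sum_is_iz_{2i}}=\frac{\theta_1}{\theta_2}\{1+O_P(n_*^{-1/2})\}.$$

Since $\theta_1/\theta_2\to2$ in probability, substitution in (4.1) gives $\tilde\alpha-\alpha=O_P(n_*^{-1/2})$.

For the lower bounds, let $h$ and $\kappa$ correspond to $\alpha_0$. By Le Cam's two-point argument, it suffices to find two members of the class whose strengths differ by the claimed order and whose data distributions are within total variation distance $1/2$.

*Lower bound in (ii).* Use standard normal noise. Under the first hypothesis, $\xi$ is uniform on $[-1,1]$, so that $Y$ has density

$$p(y)=\frac{\kappa}{2(\kappa+1)}\min(1,|y|^{-\kappa-1}).$$

Put $\varepsilon=c_0n_*^{-1/2}$, $h^*=1/(\kappa+\varepsilon)$, $\bar\theta=4d^{-h}\sqrt T$ and $M=\lfloor\kappa/2\rfloor$. Note that $\kappa/2<M+1<\kappa$. Let $L=1$ if $\gamma>1-\alpha_0$, and let $L=c_1\sqrt{\log d}/\bar\theta$ if $\gamma<1-\alpha_0$. In the second case $\bar\theta\to0$ and $L$ grows at least as a fixed positive power of $d$. In both cases $dL^{-\kappa}\asymp n_*$ and $\varepsilon\log d\to0$.

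Define $p^*(y)=p(y)(|y|/L)^{-\varepsilon}$ for $|y|>1$. On $[-1,1]$, let $p^*-p$ be an even polynomial chosen so that $p^*$ is continuous and

$$\int y^k(p^*-p)\,dy=0,\qquad0\le k\le M.\tag{5.12}$$

The odd moments vanish by symmetry. The value at one and the even moments are linearly independent functionals on even polynomials. So there is a solution of bounded degree with coefficients $O\{\varepsilon(1+\log L)\}$, and $p^*$ is a density for large $d$.

The function $q=p^*+h^*\frac d{dy}(yp^*)$ integrates to one, vanishes outside $[-1,1]$, and equals $1/2+o(1)$ uniformly inside. Integration by parts gives (5.2) for the triple $(p^*,h^*,q)$. As in the proof of Theorem 1, $p^*$ is then the density of $U^{-h^*}\xi^*$, where $\xi^*$ has density $q$. The second hypothesis uses $h^*$ and the entry variable $d^{h^*-h}\xi^*$. It belongs to the class, because $d^{h^*-h}\to1$.

Under both hypotheses the loadings are a common scale times i.i.d. variables, with density $p$ or $p^*$. The scales are $d^{-h}(\Gamma_{d+1}/d)^{-h}$ and $d^{-h}(\Gamma_{d+1}/d)^{-h^*}$. By Stirling's formula and Scheffé's lemma, $\sqrt d\log(\Gamma_{d+1}/d)$ converges to $N(0,1)$ in total variation. Since $h^*\to h$, the two scales can be coupled to equal the same $D$ with probability tending to one. We condition on $D$ and on the factor path $f=(f_1,\dots,f_T)$.

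Put $\Delta=p^*-p$. We have $|\Delta|\le C\varepsilon(1+\log L)\,p$ on $|y|\le L$, and $|\Delta|\le\varepsilon p\log(|y|/L)$ on $|y|>L$. If $L=1$, then $\int\Delta^2/p\le C\varepsilon^2$. This bounds the chi-square divergence for one series even when its loading is observed.

Now let $\gamma<1-\alpha_0$. The projections of the series on $f/|f|$ are sufficient. They have the form $\theta Y_i+N(0,1)$, where $\theta=D|f|\le\bar\theta$ with probability tending to one. Let $g$ and $g^*$ be their densities under the two hypotheses. By the symmetry of $p$,

$$g(z)\ge\mathfrak n(z)\int_{-1}^1p(y)\cosh(\theta yz)e^{-\theta^2y^2/2}\,dy\ge c\,\mathfrak n(z).$$

Split $g^*-g=\int\mathfrak n(\cdot-\theta y)\Delta(y)\,dy$ into the parts $g_{\rm in}$ and $g_{\rm out}$ that come from $|y|\le L$ and $|y|>L$. By the Cauchy–Schwarz inequality,

$$\int g_{\rm out}^2/g\le\int_{|y|>L}\Delta^2/p\le C\varepsilon^2L^{-\kappa}.$$

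For the inner part, put $u_k=\int_{|y|\le L}(y/L)^k\Delta\,dy$. For $k\le M$, (5.12) turns this into an integral over $|y|>L$, so $|u_k|\le C\varepsilon L^{-\kappa}$. For $k>M$, use $|y/L|^k\le|y/L|^{M+1}$ and $M+1<\kappa$. In both cases $|u_k|\le C\varepsilon(1+\log L)L^{-M-1}$. The identity $\int\mathfrak n(z-x)\mathfrak n(z-x')/\mathfrak n(z)\,dz=e^{xx'}$ gives

$$\int\frac{g_{\rm in}^2}{\mathfrak n}=\sum_{k\ge0}\frac{(\theta L)^{2k}u_k^2}{k!}\le C\varepsilon^2(1+\log L)^2L^{-2M-2}d^{c_1^2}.$$

Since $2M+2>\kappa$, this is $o(\varepsilon^2L^{-\kappa})$ for a small enough fixed $c_1$.

In both regimes, the chi-square divergence for one series is therefore at most $C\varepsilon^2L^{-\kappa}\le Cc_0^2/d$. For $d$ conditionally independent series it is at most $e^{Cc_0^2}-1$. A small $c_0$ makes the total variation distance less than $1/2$, while the strengths differ by $2(h-h^*)\asymp n_*^{-1/2}$.

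*Lower bound in (i).* The preceding argument with $L=1$ gives the bound $d^{-1/2}$. For the bound $d^{-\alpha_0}$, put $\varepsilon=c_0d^{-\alpha_0}$. Compare exponent $h$ and $\xi\equiv1$ with exponent $h+\varepsilon$ and $\xi\equiv d^\varepsilon$, using the same Poisson points and the same order. The loading vectors $a$ and $a^*$ have entries $\Gamma_i^{-h}$ and $\Gamma_i^{-h}(d/\Gamma_i)^\varepsilon$. With probability tending to one $\Gamma_d\le2d$, and

$$\mathbb E\sum_{\Gamma_i\le2d}\Gamma_i^{-2h}\{(d/\Gamma_i)^\varepsilon-1\}^2=d^{\alpha_0}\int_0^2u^{-2h}(u^{-\varepsilon}-1)^2\,du\le C\varepsilon^2d^{\alpha_0}.$$

Also $|a|^2=O_P(d^{\alpha_0})$. For small $c_0$ and large $d$, the event $\|aa^\top-a^*a^{*\top}\|\le1$ therefore has probability at least $1/2$.

Under the first hypothesis, let the noise covariance be $I$. Under the second, let it be $I+aa^\top-a^*a^{*\top}$ on this event and $I$ otherwise. This matrix is positive semidefinite, has norm at most $2$, and is a function of $a^*$. On the event, the $x_t$ are conditionally i.i.d. $N(0,I+aa^\top)$ under both hypotheses. The total variation distance is thus at most $1/2$, while the strengths differ by $2c_0d^{-\alpha_0}$. $\square$
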